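\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The precision of a typical threshold neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
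A threshold neuron with $n$ binary inputs has a capacity of about $n$ bits per synapse, yet some of the functions it computes require integer weights with about $\frac12 n\log_2 n$ bits. We show that the first figure is the typical one. For every $\e>0$ and almost every threshold function, the largest weight in an optimal integer representation lies between $2^n/(3n)$ and $n^\e 2^n$. Thus $n+O(\log n)$ bits of precision are necessary and sufficient. We also show that a neuron with $b$-bit weights has capacity $n\min(b,n)+O(n\log n)$ for every $b$. The proofs rest on a new theorem about random sign matrices: the hyperplane through $n$ random vertices of the $n$-cube typically passes within distance $2^{-n}$ of only a bounded number of other vertices.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A neuron stores what it has learned in its synaptic weights. There are two ways to measure the content of a synapse in bits. One can count the functions the neuron is able to compute, or one can ask how many digits its weights need in order to compute them. This paper shows that the two measurements agree for almost all threshold functions.

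\subsection{Capacity and precision}

Baldi and Vershynin \cite{BV} define the capacity of an architecture as the binary logarithm of the number of functions it computes. They interpret the capacity per connection as a limit on the information a synapse can hold, whatever the precision of the hardware, and they ask what happens when the weights are restricted to a finite set. For a threshold neuron with $n$ binary inputs the capacity is $(1+o(1))n^2$ \cite{Zuev}, which amounts to $n$ bits per synapse.

It does not follow that $n$-bit synapses are enough. Muroga, Toda and Takasu \cite{MTT} showed in 1961 that about $\frac12 n\log_2 n$ bits always suffice, and H\aa stad \cite{Hastad} constructed functions that need this many. For a typical threshold function, counting gives a lower bound of about $n$ bits. We know of no earlier upper bound for typical functions that is of smaller order than the worst-case bound $n \log n$.

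\subsection{Main result of the paper: the weights of a typical neuron}

Let $W(f)$ be the smallest $W$ such that $f$ can be computed with integer weights and bias in $[-W,W]$. Theorem~\ref{thm:main} states that for every $\e>0$, almost all threshold functions of $n$ variables satisfy
\begin{equation}\label{eq:intro}
\frac{2^n}{3n}\le W(f)\le n^\e\,2^n .
\end{equation}
So the precision needed by a typical function equals the capacity per synapse up to an additive $O(\log n)$ bits.

\subsection{Random hyperplanes in the cube}

The upper bound in \eqref{eq:intro} is a geometric statement. Threshold functions are the cells of an arrangement of $2^n$ hyperplanes, and a function needs large weights only if its cell is thin. Thin cells arise where many hyperplanes almost meet in a point. We must therefore control how many vertices of the cube lie very close to the hyperplane through $n$ random vertices.

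Theorem~\ref{thm:local} shows that typically $O(\lambda)$ other vertices lie within distance $\lambda 2^{-n}$, for any given $\lambda\ge1$. This is the order of magnitude one would see if the $2^n$ distances were independent Gaussian variables.

\section{Threshold functions, weights and margins}

\subsection{Definitions}

Throughout the paper,
$$
d=n+1,\qquad N=2^n,\qquad Q=\{-1,1\}^d .
$$
We identify the Boolean cube $H^n=\{-1,1\}^n$ with the set of points of $Q$ whose first coordinate is $1$, so that the bias becomes one of the weights. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm.

\begin{definition}[Weight and margin]
A function $f:H^n\to\{-1,1\}$ is a \emph{threshold function} if some $w\in\R^d$ \emph{represents} it, meaning that $f(x)\ip{w}{x}>0$ for all $x\in H^n$. Its \emph{weight} and \emph{margin} are
$$
W(f)=\min\{\|w\|_\infty: w\in\Z^d \text{ represents } f\},
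\qquad
\gamma(f)=\max_{\|w\|=1}\ \min_{x\in H^n} f(x)\ip{w}{x}.
$$
\end{definition}

Using inputs in $\{0,1\}^n$ instead would change $\log_2W(f)$ by $O(\log n)$. The set of threshold functions is denoted by $T(H^n)$.

\begin{definition}[Capacity at precision $b$]
For an integer $b\ge1$, let $C_b(H^n)$ be the binary logarithm of the number of $f\in T(H^n)$ with $W(f)\le 2^b$. Let $C_b(n,m,1)$ be the binary logarithm of the number of functions on $H^n$ computed by threshold networks with one hidden layer of size $m$, one output, and integer weights and biases in $[-2^b,2^b]$.
\end{definition}

\subsection{Known bounds on threshold functions}

Counting the cells of a hyperplane arrangement \cite{Cover} gives
\begin{equation}\label{eq:cover}
|T(H^n)|\le 2\sum_{j=0}^n\binom{N-1}{j}\le \big(1+O(n/N)\big)\frac{2N^n}{n!}.
\end{equation}
Zuev \cite{Zuev}, building on Odlyzko \cite{Odlyzko}, showed that this bound is logarithmically sharp. Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that it is sharp up to a factor $2^{O(n)}$, and Xie \cite{Xie} recently proved that it is asymptotically exact. The worst-case weight satisfies
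\begin{equation}\label{eq:worst}
\max_{f\in T(H^n)}\log_2W(f)=\big(\tfrac12+o(1)\big)\,n\log_2 n,
\end{equation}
by \cite{MTT,Hastad} and Alon and V\~u \cite{AV}.

\subsection{Known bounds on random sign matrices}

We use the following results. The constants $C,c,c_0>0$ in them are absolute.

\begin{theorem}\label{thm:known}
Let $X,X_1,X_2,\ldots$ be independent and uniform on $Q$.
\begin{enumerate}[\quad 1.]
\item \textup{(Rudelson and Vershynin \cite[Theorem 4.1]{RV09})} For $1\le j\le cd$ and $s>0$,
$$
\P\big\{\dist(X,\spn(X_1,\ldots,X_{d-j}))\le s\big\}\le (Cs)^j+e^{-c_0d}.
$$
\item \textup{(Livshyts, Tikhomirov and Vershynin \cite{LTV})} Let $M$ be the sum of an $m\times m$ matrix of independent uniform signs and a fixed matrix with entries in $[-1,1]$. Its smallest singular value satisfies
$$
\P\{s_{\min}(M)\le s\}\le Cs\sqrt m+2e^{-cm},\qquad s\ge0 .
$$
\item \textup{(Nguyen and Vu \cite{NV})} With probability at least $1-C/n$, the unit normal $v$ to $X_1,\ldots,X_n$ satisfies $\|v\|_\infty\le C\sqrt{\log (n)/n}$.
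\item \textup{(See \cite[Theorem 4.4.5]{HDP})} With probability at least $1-2e^{-d}$, the matrix with columns $X_1,\ldots,X_d$ has norm at most $C\sqrt d$.
\end{enumerate}
\end{theorem}

By part 2, the vectors $X_1,\ldots,X_d$ are linearly independent except with exponentially small probability. We fix
$$
\beta=e^{-c_0d/3}.
$$
Part 1 then gives, for $j\in\{1,2,3\}$ and $m\le d-j$,
\begin{equation}\label{eq:dist}
\P\big\{\dist(X,\spn(X_1,\ldots,X_m))\le s\big\}\le Cs^j\qquad\text{for all } s\ge\beta .
\end{equation}
Spans do not depend on the signs of the vectors. Statements about spans and distances therefore hold equally for uniform points of $H^n$.

\subsection{Asymptotic notation}

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We always assume that $n$ is sufficiently large.

\section{Overview of new results}

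\subsection{Weights and margins}

\begin{theorem}[Typical precision]\label{thm:main}
For every $\e>0$ there is $c=c(\e)>0$ such that the following holds for all sufficiently large $n$. All but a fraction $n^{-c}$ of the functions $f\in T(H^n)$ satisfy
$$
\frac{2^n}{3n}\le W(f)\le n^\e\,2^n
\qquad\text{and}\qquad
\gamma(f)\ge n^{-\e}\,2^{-n}.
$$
\end{theorem}

Together with \eqref{eq:worst}, this shows that the average of $\log_2W(f)$ over $T(H^n)$ is $(1+o(1))n$.

\subsection{Vertices near a random hyperplane}

Let $X_1,\ldots,X_n$ be independent and uniform on $Q$, let $\Pi$ be their span, and put
$$
K(\delta)=\#\big\{z\in Q\setminus\{\pm X_1,\ldots,\pm X_n\}:\ \dist(z,\Pi)\le\delta\big\}.
$$

\begin{theorem}[Vertices near a random hyperplane]\label{thm:local}
For all $\lambda\ge1$ and $t\ge1$,
$$
\P\big\{K(\lambda2^{-n})>t\lambda\big\}\le Ct^{-c}+e^{-cn}.
$$
\end{theorem}

The closest earlier results are due to Tikhomirov and to Xie. Tikhomirov's estimate for the smallest singular value \cite{Tikhomirov} implies that typically $K(2^{-n})\le2^{o(n)}$. That bound is too weak here, because clusters of as few as $2n$ nearly concurrent hyperplanes could make half of all cells thin. Xie \cite{Xie} proved that $K(0)=0$ with high probability. His proof uses divisibility of determinants and concerns exact incidences, so it does not bound $K(\delta)$ at the scale $\delta=2^{-n}$.

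\subsection{Capacity at finite precision}

\begin{corollary}[Capacity at precision $b$]\label{cor:capacity}
Uniformly in $b\ge1$,
$$
C_b(H^n)=n\min(b,n)+O(n\log n).
$$
If $n\to\infty$ and $\log(nm)=o(\min(b,n))$, then
$$
C_b(n,m,1)=(1+o(1))\,nm\min(b,n).
$$
\end{corollary}

To leading order, each bit of precision adds one bit of capacity per synapse until $b$ reaches $n$.

\subsection{Tools}

The proof of Theorem~\ref{thm:main} has four parts.

\emph{Separation.} A random subspace of large constant codimension stays at distance $e^{-cn}$ from all other vertices. This is a metric version of a theorem of Kahn, Koml\'os and Szemer\'edi \cite[Corollary 4(b)]{KKS}, and we prove it by the method of Rudelson and Vershynin \cite{RV08,RV09}. It lets us project the cube into a space of constant dimension while keeping its points apart.

\emph{Refining the scale.} In constant dimension, we halve the width of a slab repeatedly and estimate the change in its density in $L^2$. This is a form of the high--low method of incidence geometry \cite{GSW,CPZ}. Our hyperplanes are spanned by the point set itself, so a bound on slabs at one scale controls the distribution of the hyperplanes, which in turn bounds the slabs at the next scale. A related bootstrapping for tubes appears in \cite{OSW}.

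\emph{Resampling.} The previous step ignores a small fraction of irregular vertices. We recover them by resampling the spanning points one at a time.

\emph{Thickening.} We replace each hyperplane of the arrangement by a slab of random width and count the cells that survive. As in the classical count of cells \cite[Chapter 6]{Matousek}, each cell is labelled by its lowest vertex. The number of survivors matches \eqref{eq:cover}, so we need no earlier lower bound on $|T(H^n)|$.

\subsection{Paper roadmap}

Sections~\ref{s:separation}--\ref{s:thickening} carry out these four steps in order. Theorem~\ref{thm:local} is proved in Section~\ref{s:resampling}, Theorem~\ref{thm:main} in Section~\ref{s:thickening}, and Corollary~\ref{cor:capacity} in Section~\ref{s:capacity}. Section~\ref{s:open} lists open questions.

\section{Subspaces of bounded codimension: separation}\label{s:separation}

\begin{proposition}[Separation]\label{prop:separation}
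There is an absolute integer constant $q\ge3$ such that, with probability at least $1-e^{-cd}$, every $z\in Q\setminus\{\pm X_1,\ldots,\pm X_{d-q}\}$ satisfies
$$
\dist\big(z,\spn(X_1,\ldots,X_{d-q})\big)>\beta^{1/3}.
$$
\end{proposition}

Call the vectors $(\pm e_i\pm e_j)/\sqrt2$, $i\ne j$, \emph{elementary}. In this section $\xi$ denotes a vector of independent uniform signs.

\begin{lemma}\label{lem:elementary}
For every $\e_0>0$ there is $\tau>0$ with the following property. If a unit vector $u$, in any dimension, is at distance at least $\e_0$ from all elementary vectors, then $\P\{|\ip{u}{\xi}|\le\tau\}\le2/5$.
\end{lemma}

\begin{proof}
Otherwise there are such vectors $u^{(l)}$ with $\P\{|\ip{u^{(l)}}{\xi}|\le1/l\}>2/5$. We may assume that their coordinates are nonnegative and nonincreasing, and that they converge coordinatewise to some $u\in\ell_2$. By Lindeberg's theorem, $\ip{u^{(l)}}{\xi}$ converges in distribution to the sum of $\sum_iu_i\xi_i$ and an independent centered normal variable of variance $1-\|u\|^2$.

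This limit has an atom of mass at least $2/5$ at zero. Hence $\|u\|=1$, and $u^{(l)}\to u$ in norm. A signed sum of three nonzero numbers has no atom larger than $3/8$, so $u$ has at most two nonzero coordinates. An atom at zero then forces $u=(e_1+e_2)/\sqrt2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
We choose constants $\e_0,\rho,\alpha,q$ in this order. Put $\beta_1=\beta^{1/3}$ and $m=d-q$, and let $R$ be the matrix with columns $X_1,\ldots,X_m$. Except with probability $2e^{-d}$, all the matrices $M=[R\ z]$, $z\in Q$, have norm at most $C_0\sqrt d$, where $C_0\ge1$ is absolute. If $z$ is within $\beta_1$ of the range of $R$, then there is a unit vector $u\in\R^{m+1}$ with
\begin{equation}\label{eq:bad u}
\|Mu\|\le\beta_1,\qquad \|M\|\le C_0\sqrt d .
\end{equation}
We exclude this for three classes of vectors $u$.

\subsubsection*{Step 1. Nearly elementary vectors}
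Fix a nonzero $\zeta\in\{-1,0,1\}^d$. We claim that
\begin{equation}\label{eq:fixed zeta}
\P\{\exists a:\ \|\zeta-Ra\|\le\beta_1\}\le e^{-c'd}
\end{equation}
for an absolute $c'\in(0,1)$. By symmetry, assume $\zeta_1=1$. The map $Tx=(x_l-\zeta_lx_1)_{l=2}^{m+1}$ satisfies $T\zeta=0$ and $\|T\|\le2\sqrt d$. If $\|\zeta-Ra\|\le\beta_1$, then $\|a\|\ge1/(2d)$ and $\|TRa\|\le2\sqrt d\beta_1$. Thus $s_{\min}(TR)\le4d^{3/2}\beta_1$. Conditionally on the first row of $R$, part 2 of Theorem~\ref{thm:known} applies to $TR$ and gives \eqref{eq:fixed zeta}.

Choose $\e_0$ so that at most $e^{c'd/2}$ vectors in $\{-1,0,1\}^d$ have norm at most $C_0\e_0\sqrt d$. Call these vectors short. If $u$ in \eqref{eq:bad u} is within $\e_0$ of an elementary vector, then half the sum or half the difference of two columns of $M$ is short. For two columns of $R$, this has probability at most $2d^2e^{c'd/2}2^{-d}$. Otherwise $\zeta=(z\pm X_i)/2$ is short and lies within $\beta_1$ of the range of $R$. It is nonzero because $z\ne\pm X_i$. By \eqref{eq:fixed zeta}, such a $\zeta$ exists with probability at most $e^{-c'd/2}$.

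For the remaining vectors $u$ we take a union bound over $z$. That is, we let all entries of $M$ be independent signs and multiply the resulting probability by $2^d$.

\subsubsection*{Step 2. Nearly sparse vectors}
Let $u$ be at distance at least $\e_0$ from the elementary vectors, and take $\tau$ from Lemma~\ref{lem:elementary}. If $\|Mu\|\le\tau\sqrt d/10$, then at most $d/100$ coordinates of $Mu$ exceed $\tau$ in absolute value. Hence
$$
\P\big\{\|Mu\|\le\tau\sqrt d/10\big\}\le\binom{d}{\lfloor d/100\rfloor}(2/5)^{0.99d}\le0.45^d .
$$
Consider those $u$ that are, in addition, within $\rho$ of a vector with at most $\rho d$ nonzero coordinates. This class contains a $4\rho$-net of size at most $(3e/\rho^2)^{\rho d}$. Choose $\rho$ so that this size is at most $1.05^d$ and $4\rho C_0\le\tau/20$. If \eqref{eq:bad u} holds in this class, then some point $u'$ of the net has $\|Mu'\|\le\tau\sqrt d/10$. The class therefore contributes at most $(2\cdot1.05\cdot0.45)^d=0.945^d$.

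\subsubsection*{Step 3. Small ball probabilities for spread vectors}
Call $u$ spread if it is farther than $\rho$ from every vector with at most $\rho d$ nonzero coordinates. The coordinates of such a $u$ with $|u_i|\le(\rho d)^{-1/2}$ have total norm greater than $\rho$. Consequently,
$$
\dist(\theta u,\Z^{m+1})\ge\rho\theta\qquad\text{for }0\le\theta\le\theta_0:=\tfrac12\sqrt{\rho d}.
$$
Let $0<\alpha<\sqrt\rho/2$ be small enough that $s_0:=e^{-\alpha^2d}\ge\beta_1$, and define
$$
\Theta(u)=\inf\big\{\theta\ge\theta_0:\ \dist(\theta u,\Z^{m+1})\le\alpha\sqrt d\big\}.
$$
We use Esseen's inequality \cite{Esseen} and the bound $|\cos\pi x|\le e^{-\dist(x,\Z)^2}$. For $s\ge\max(1/\Theta(u),s_0)$ they give
$$
\P\{|\ip{u}{\xi}|\le s\}\le Cs\int_0^{1/s}e^{-\dist(\theta u,\Z^{m+1})^2}\,d\theta\le \frac{Cs}{\rho}+Cs_0\le C_\rho s .
$$
Here and below, $C_\rho$ depends on $\rho$ only. It follows that
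$$
\E e^{-\ip{u}{\xi}^2/s^2}\le\sum_{j\ge0}e^{-j^2}\,\P\{|\ip{u}{\xi}|\le(j+1)s\}\le C_\rho s .
$$
The rows of $M$ are independent, so Markov's inequality yields
\begin{equation}\label{eq:tensor}
\P\big\{\|Mu\|\le s\sqrt d\big\}\le(C_\rho s)^d\qquad\text{for } s\ge\max(1/\Theta(u),s_0).
\end{equation}

\subsubsection*{Step 4. Nets for spread vectors}
Divide the spread vectors with $\Theta(u)<1/s_0$ into at most $d$ classes $\Theta\le\Theta(u)<2\Theta$, where $\theta_0\le\Theta\le1/s_0$. Each $u$ in such a class is within $2\alpha\sqrt d/\Theta$ of $p/\|p\|$ for some nonzero integer vector $p$ with $\|p\|\le3\Theta$. By a volume comparison, there are at most $(C_\rho\Theta/\sqrt d)^d$ such $p$. So the class contains a net of at most this size with mesh $s=4\alpha\sqrt d/\Theta$.

For large $d$ we have $s\ge1/\Theta\ge s_0\ge\beta_1$. Thus \eqref{eq:bad u} forces $\|Mu'\|\le2C_0s\sqrt d$ at a point $u'$ of the net. By \eqref{eq:tensor}, this has probability at most $(C_\rho\alpha)^d$. Choose $\alpha$ so that this is at most $8^{-d}$.

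The spread vectors with $\Theta(u)\ge1/s_0$ contain an $s_0$-net of size at most $(3/s_0)^{m+1}$. The same argument bounds the probability of \eqref{eq:bad u} in this class by
$$
(3/s_0)^{m+1}(C_\rho s_0)^d\le(3C_\rho)^de^{-\alpha^2(q-1)d}.
$$
Choose $q\ge3$ so that this is at most $8^{-d}$. The spread vectors then contribute at most $2^d(d+1)8^{-d}$ in total.
\end{proof}

\section{Hyperplanes spanned by a measure: refining the scale}\label{s:scale}

This section does not involve the cube. Fix $k\ge3$, and let $\mu$ be a finitely supported measure of total mass at most $1$ on the unit sphere of $\R^k$. For $w\in\R^k$ and $\delta>0$, define a slab and its smoothed density:
$$
S(w,\delta)=\{y:|\ip{y}{w}|\le\delta\},
\qquad
F_\delta(w)=\frac1\delta\int e^{-\ip{y}{w}^2/2\delta^2}\,d\mu(y).
$$
To each tuple $(y_1,\ldots,y_{k-1})$ assign a unit vector $v$ orthogonal to all its members. Let $\nu$ be the image of $\mu^{\otimes(k-1)}$ under this assignment. Finally, let $\theta(y,y')=(1-\ip{y}{y'}^2)^{1/2}$ be the sine of the angle between $y$ and $y'$.

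\begin{proposition}[Refining the scale]\label{prop:scale}
Suppose that
\begin{equation}\label{eq:energy}
(\mu\otimes\mu)\{\theta(y,y')\le\delta\}\le\kappa\delta^2+\eta\qquad\text{for all }\delta>0 .
\end{equation}
Let $0<\delta_*\le\delta_0\le1$ and $D\ge1$. Call a unit vector $v$ bad if $F_{\delta_0}(v)\le D$, but $\mu(S(v,\delta))>30D\delta$ for some $\delta\in[\delta_*,\delta_0]$. Then
$$
\nu\{v\text{ is bad}\}\le C_kD^{k-3}\Big(\kappa\delta_0+\frac{\eta}{\delta_*}\Big).
$$
\end{proposition}

We first compare neighboring scales at a Gaussian point.

\begin{lemma}[Neighboring scales]\label{lem:L2}
Assume \eqref{eq:energy}. Let $g$ be a standard normal vector in $\R^k$, and let $\delta/4\le a\le b\le\delta\le1$. Then
$$
\E\big(F_a(g)-F_b(g)\big)^2\le C(\kappa\delta+\eta/\delta).
$$
\end{lemma}

\begin{proof}
For a positive semidefinite matrix $A$ we have $\E e^{-\ip{Ag}{g}/2}=\det(I+A)^{-1/2}$. Applying this to $A=yy^{\mathsf T}/a^2+y'y'^{\mathsf T}/b^2$ gives
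$$
\E F_a(g)F_b(g)=\iint\psi_{a,b}\,d\mu\,d\mu,
\qquad
\psi_{a,b}=\big(\theta(y,y')^2+a^2+b^2+a^2b^2\big)^{-1/2}.
$$
Since $\psi_{a,b}\ge\psi_{b,b}$, the mean value theorem gives
$$
\psi_{a,a}-2\psi_{a,b}+\psi_{b,b}\le\psi_{a,a}-\psi_{b,b}\le\frac{C\delta^2}{(\theta^2+\delta^2)^{3/2}} .
$$
Split the integral according to the dyadic size of $\theta/\delta$. By \eqref{eq:energy}, it is at most
$$
C\sum_{l\ge0}\delta^{-1}8^{-l}\big(\kappa4^l\delta^2+\eta\big)\le C(\kappa\delta+\eta/\delta). \qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Let $\tilde\nu$ be the law of $w=rv$, where $v$ has law $\nu$ and $r$ is independent and uniform on $[1,2]$. Put $\delta_j=2^{-j}\delta_0$, and let $J$ be the largest index with $\delta_J\ge\delta_*$. Define
$$
G_j=F_{\delta_{j+1}}-F_{\delta_j},\qquad\Omega_j=\{w:F_{\delta_j}(w)\le2D\}.
$$

\subsubsection*{Step 1. Stopping at the first dense slab}
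Suppose that $v$ is bad at scale $\delta$, and let $w=rv$ with $r\in[1,2]$. Then $F_{\delta_0}(w)\le D$. Choose $j\le J$ with $\delta\le\delta_j<2\delta$. Then
$$
F_{\delta_j}(w)\ge e^{-2}\mu(S(v,\delta_j))/\delta_j>15e^{-2}D>2D .
$$
Telescoping up to the first index at which $F_{\delta_j}(w)>2D$, we get $\sum_{j<J}|G_j(w)|\mathbf 1_{\Omega_j}(w)>D$. The inequalities of Chebyshev and Minkowski give
\begin{equation}\label{eq:stop}
\nu\{v\text{ is bad}\}\le D^{-2}\Big(\sum_{j<J}\|G_j\mathbf 1_{\Omega_j}\|_{L^2(\tilde\nu)}\Big)^2 .
\end{equation}

\subsubsection*{Step 2. The normals are spread out until the stopping time}
Fix $j$, write $\delta=\delta_j$, and let $\nu_j$ be the restriction of $\tilde\nu$ to $\Omega_j$. We claim that every ball $U$ of radius $\delta$ satisfies
\begin{equation}\label{eq:ball}
\nu_j(U)\le2\delta\,(15D\delta)^{k-1}.
\end{equation}
We may assume that $U$ contains a point $w_0\in\Omega_j$. If $w=rv\in U$, then $r$ lies in a fixed interval of length $2\delta$. Moreover, each of the points $y_1,\ldots,y_{k-1}$ defining $v$ is orthogonal to $w$, so it belongs to $S(w_0,2\delta)$. Finally, $\mu(S(w_0,2\delta))\le e^2\delta F_\delta(w_0)\le15D\delta$. This proves \eqref{eq:ball}.

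\subsubsection*{Step 3. Comparison with the Gaussian measure}
Let $\varphi$ be the density of $\delta g/4$. Since $\mu$ is supported on unit vectors, $F_a*\varphi=F_{\sqrt{a^2+\delta^2/16}}$. Thus $G_j=(F_a-F_b)*\varphi$, where $a^2=3\delta^2/16$ and $b^2=15\delta^2/16$. By Jensen's inequality,
$$
\int G_j^2\,d\nu_j\le\int_{\R^k}(F_a-F_b)^2(x)\,(\nu_j*\varphi)(x)\,dx .
$$
For $\|w\|\le2$ we have $\|x\|^2/2\le\|x-w\|^2/\delta^2+4$. Therefore
$$
(\nu_j*\varphi)(x)\le C_ke^{-\|x\|^2/2}\,\delta^{-k}\int e^{-7\|x-w\|^2/\delta^2}\,d\nu_j(w)\le C_kD^{k-1}e^{-\|x\|^2/2}.
$$
In the last step we tiled $\R^k$ by cubes of diameter $\delta$ and applied \eqref{eq:ball} to each cube. Lemma~\ref{lem:L2} now gives
$$
\int G_j^2\,d\nu_j\le C_kD^{k-1}(\kappa\delta_j+\eta/\delta_j).
$$
Substitute this into \eqref{eq:stop} and sum the two geometric series.
\end{proof}

\section{Vertices near a random hyperplane: resampling}\label{s:resampling}

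We return to the cube and fix $k=q+1$, with $q$ from Proposition~\ref{prop:separation}. When $X_1,\ldots,X_n$ are linearly independent, $v$ denotes a unit normal to $\Pi$. Its sign will play no role. Put
$$
r_i(z)=\dist\big(z,\spn\{X_j:1\le j\le n,\ j\ne i\}\big).
$$
The parameter $A$ ranges over $2\le A\le e^{c_1d}$, where $c_1>0$ is a small absolute constant. We choose $c_1$ so that $A^{4k}\le\min(N,1/\beta)$ and all the exponentially small probabilities below are at most $1/A$. We write $\Lambda=A^{2k+2}$.

\subsection{Resampling one point}

\begin{lemma}[Resampling]\label{lem:resample}
There is an event $\GG$, on which $X_1,\ldots,X_n$ are linearly independent, such that $\P(\GG^c)\le C/A$ and
$$
\P\big\{\GG,\ \dist(z,\Pi)\le\delta\ \big|\ X_1,\ldots,X_{n-1}\big\}\le90\Lambda\Big(\frac{\delta}{r_n(z)}+\frac1N\Big)
$$
for all $\delta>0$ and all $z\in Q$ with $r_n(z)>0$.
\end{lemma}

\begin{proof}
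Let $m=d-k$ and $V=\spn(X_1,\ldots,X_m)^\perp$. Outside an exponentially unlikely event, $\dim V=k$. The normal $v$ lies in $V$ and is determined by the projections of the remaining $k-1$ points $X_{m+1},\ldots,X_n$.

\subsubsection*{Step 1. Regular vertices}
For $z\in Q$, put $E_z=\spn(X_1,\ldots,X_m,z)$. Call $z$ \emph{regular} if:
\begin{enumerate}[\quad(a)]
\item $0<\|P_Vz\|\le A$;
\item $\dist(z',E_z)>\beta$ for all $z'\in Q\setminus\{\pm X_1,\ldots,\pm X_m,\pm z\}$;
\item $|Q|^{-1}\sum_{z'\in Q}\max\big(\dist(z',E_z),\beta\big)^{-2}\le A$.
\end{enumerate}
Each of $X_{m+1},\ldots,X_n$ is regular except with probability $C/A$. For (a), use linear independence and the fact that $\|P_Vz\|^2$ has average $k$ over $Q$. For (b), use Proposition~\ref{prop:separation}, noting that $m+1=d-q$. For (c), the left side has bounded expectation by \eqref{eq:dist} with $j=3$.

Let $\mu$ place mass $1/|Q|$ at $y(z)=P_Vz/\|P_Vz\|$ for each regular $z$. This measure depends only on $X_1,\ldots,X_m$. If $z,z'$ are regular, $z'\ne\pm z$ and $\theta(y(z),y(z'))\le\delta$, then $\beta<\dist(z',E_z)\le A\delta$. For fixed $z$, condition (c) shows that such $z'$ have total mass at most $A^3\delta^2$. The two points $z'=\pm z$ have total mass $1/N$. Hence \eqref{eq:energy} holds with $\kappa=A^3$ and $\eta=1/N$.

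\subsubsection*{Step 2. Slabs at all scales}
Take $\delta_0=A^{-2k}$, $\delta_*=A^{2k}/N$ and $D=A^2$. A regular $z$ satisfies $|\ip{y(z)}{v}|\ge\dist(z,\Pi)/A$, so
$$
F_{\delta_0}(v)\le\frac1{\delta_0|Q|}\sum_{z\in Q}\exp\Big(-\frac{\dist(z,\Pi)^2}{2A^2\delta_0^2}\Big).
$$
By \eqref{eq:dist} with $j=1$, the right side has expectation at most $CA$. Thus $F_{\delta_0}(v)\le D$ except with probability $C/A$.

Now apply Proposition~\ref{prop:scale} conditionally on $X_1,\ldots,X_m$. The probability that $X_{m+1},\ldots,X_n$ are regular and $v$ is bad is at most
$$
CA^{2k-6}\big(A^{3-2k}+A^{-2k}\big)\le C/A .
$$
If $F_{\delta_0}(v)\le D$ and $v$ is not bad, then
\begin{equation}\label{eq:all scales}
\mu(S(v,\delta))\le30\Lambda(\delta+1/N)\qquad\text{for all }\delta>0 .
\end{equation}
Indeed, for $\delta<\delta_*$ this follows from the bound at $\delta_*$, and for $\delta>\delta_0$ the right side exceeds $1$. Let $\GG$ be the event that $X_1,\ldots,X_n$ are linearly independent, that $X_{m+1},\ldots,X_n$ are regular, and that \eqref{eq:all scales} holds.

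\subsubsection*{Step 3. Rotating the hyperplane}
Fix $X_1,\ldots,X_{n-1}$, which we may assume to be linearly independent. As $X_n$ varies, $v$ moves in the two-dimensional plane orthogonal to these vectors. Let $e$ be the normalized projection of $z$ onto that plane, and put $\delta'=\delta/r_n(z)$. The condition $\dist(z,\Pi)\le\delta$ means that $|\ip{e}{v}|\le\delta'$. Any two unit vectors in the plane with this property are, up to sign, within $3\delta'$ of each other.

Suppose that the event in the lemma occurs for some value of $X_n$, with normal $v'$. Every value $x$ of $X_n$ for which it occurs is regular, and $y(x)$ is orthogonal to a vector within $3\delta'$ of $v'$. So $y(x)\in S(v',3\delta')$. The conditional probability is therefore at most $\mu(S(v',3\delta'))$, and \eqref{eq:all scales} applies to $v'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Let $\GG_i$ be the event $\GG$ with the roles of $X_i$ and $X_n$ exchanged. For $\lambda\ge1$ and $\tau\in(0,\infty]$, define
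$$
Z_i(\lambda,\tau)=\mathbf 1_{\GG_i}\cdot\#\big\{z\in Q:\ \dist(z,\Pi)\le\lambda/N,\ \beta\le r_i(z)\le\tau\big\}.
$$
Let $r=r_i(X)$ for an independent uniform $X\in Q$. Sum the bound of Lemma~\ref{lem:resample} over the $2N$ points $z$, and use \eqref{eq:dist} with $j=2$. This gives
\begin{equation}\label{eq:Z}
\E Z_i(\lambda,\tau)\le180\Lambda\,\E\Big[\Big(\frac\lambda r+1\Big)\mathbf 1_{\{\beta\le r\le\tau\}}\Big]\le C\Lambda\lambda\min(\tau,1).
\end{equation}

Let $\EE$ be the event that the following three conditions hold:
\begin{enumerate}[\quad(a)]
\item at least $3n/4$ of the events $\GG_i$ occur;
\item $r_i(X_i)\ge\sqrt\beta$ for all $i$;
\item the conclusion of Proposition~\ref{prop:separation} holds for every choice of $d-q$ of the vectors $X_1,\ldots,X_n$.
\end{enumerate}
Markov's inequality for (a) and union bounds for (b) and (c) show that $\P(\EE^c)\le C/A$.

We claim that on $\EE$, every $z\in Q\setminus\{\pm X_1,\ldots,\pm X_n\}$ satisfies
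\begin{equation}\label{eq:few}
\#\{i:r_i(z)<\beta\}<q-1 .
\end{equation}
Write the projection of $z$ onto $\Pi$ as $\sum_ja_jX_j$. Then
$$
r_i(z)^2=a_i^2\,r_i(X_i)^2+\dist(z,\Pi)^2 .
$$
So $r_i(z)<\beta$ implies $|a_i|\le\sqrt\beta$ and $\dist(z,\Pi)\le\beta$. If this happened for $q-1$ indices, then $z$ would be within $\beta+q\sqrt{d\beta}\le\beta^{1/3}$ of the span of the other $d-q$ vectors. This contradicts (c).

By (a) and \eqref{eq:few}, on $\EE$ every vertex counted by $K(\lambda/N)$ is counted by $Z_i(\lambda,\infty)$ for at least $n/2$ indices $i$. Hence \eqref{eq:Z} and Markov's inequality give
$$
\P\{K(\lambda/N)>t\lambda\}\le C/A+C\Lambda/t .
$$
Take $A=\min(t^{1/(2k+3)},e^{c_1d})$. If this number is less than $2$, the assertion of the theorem is trivial. \qed

\subsection{The coefficients of nearby vertices}

We also need to know that the few vertices close to $\Pi$ have large coefficients in terms of $X_1,\ldots,X_n$.

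\begin{lemma}[No short relations]\label{lem:long}
With probability at least $1-n^{-c}$, there are no $z\in Q\setminus\{\pm X_1,\ldots,\pm X_n\}$ and $a\in\R^n$ such that
$$
\dist(z,\Pi)\le1/N,\qquad\Big\|z-\sum_ia_iX_i\Big\|\le1/n,\qquad\|a\|\le n^{1/4}.
$$
\end{lemma}

\begin{proof}
If the other vectors are linearly independent, then $r_i(X_i)^2$ has conditional mean $2$. So, except with probability $Cn^{-1/4}$, at most $n/8$ indices satisfy $r_i(X_i)>n^{1/8}$. Suppose that this event and $\EE$ occur, and that $z,a$ as in the statement exist. At most $n/8$ indices satisfy $|a_i|>\sqrt8\,n^{-1/4}$. Thus at least $3n/4$ indices satisfy
$$
r_i(z)\le|a_i|\,r_i(X_i)+1/n\le3n^{-1/8}.
$$
By \eqref{eq:few}, at least $n/2-q\ge n/4$ of them also satisfy $\GG_i$ and $r_i(z)\ge\beta$. Hence $\sum_iZ_i(1,3n^{-1/8})\ge n/4$. By \eqref{eq:Z}, this has probability at most $C\Lambda n^{-1/8}$. Choose $A$ so that $\Lambda=n^{1/16}$.
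\end{proof}

\section{Functions with large margin: thickening}\label{s:thickening}

\subsection{Cells of a thickened arrangement}

Fix a vector $g\in\R^d$ that lies in no linear hyperplane spanned by points of $H^n$. Let a point $h\in H^n$ and widths $\omega_x\in(0,1)$, $x\in H^n$, be given.

Consider a set $B=\{x_1,\ldots,x_n\}\subset H^n$ such that $h,x_1,\ldots,x_n$ form a basis of $\R^d$. Expand $g=g_0h+\sum_ig_ix_i$. All the coefficients are nonzero, and we put $\sigma_i=\sign g_i$. Define $w_B\in\R^d$ by
\begin{equation}\label{eq:wB}
\ip{w_B}{h}=1,\qquad\ip{w_B}{x_i}=\sigma_i\omega_{x_i},\quad i=1,\ldots,n.
\end{equation}
We say that $z\in H^n\setminus B$ \emph{blocks} $B$ if $|\ip{w_B}{z}|\le\omega_z$. If no point blocks $B$, we call $B$ \emph{free} and let $f_B$ be the threshold function represented by $w_B$.

\begin{lemma}[Free sets give distinct functions]\label{lem:free}
As $B$ ranges over the free sets, the functions $f_B$ and $-f_B$ are all distinct.
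\end{lemma}

\begin{proof}
The polyhedron
$$
P=\big\{w:\ \ip{w}{h}=1,\ f_B(x)\ip{w}{x}\ge\omega_x\text{ for all }x\in H^n\big\}
$$
is determined by $f_B$ and contains $w_B$. For $w\in P$,
$$
\ip{g}{w}=g_0+\sum_i|g_i|\,\sigma_i\ip{w}{x_i}\ge g_0+\sum_i|g_i|\,\omega_{x_i},
$$
with equality only at $w=w_B$. So $f_B$ determines $w_B$, and hence also $B=\{x:|\ip{w_B}{x}|=\omega_x\}$. Finally, every $f_B$ equals $1$ at $h$, while every $-f_B$ equals $-1$ there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $0<\e<1/10$. We prove the theorem with $7\e$ in place of $\e$. In this proof, $c$ may depend on $\e$.

Let $h,X_1,\ldots,X_n$ be independent and uniform on $H^n$, and put $B=\{X_1,\ldots,X_n\}$. Independently of these points, choose the widths
$$
\omega_x=\omega\,s\,\xi_x,\qquad\omega=n^{-3\e}/N,
$$
where $s$ and all the $\xi_x$ are independent and uniform on $[1,2]$. Thus $\omega\le\omega_x\le4\omega$.

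\subsubsection*{Step 1. Typical points}
Call the pair $(h,B)$ \emph{typical} if:
\begin{enumerate}[\quad(i)]
\item each of $h,X_1,\ldots,X_n$ is at distance at least $n^{-2}$ from the span of the others;
\item $n^{-\e}\le|\ip{h}{v}|\le n^\e$ and $\|v\|_\infty\le n^{\e-1/2}$;
\item $K(\lambda/N)\le n^\e\lambda$ for every power of two $\lambda\in[1,2n^6]$;
\item the conclusion of Lemma~\ref{lem:long} holds.
\end{enumerate}
This has probability at least $1-n^{-c}$. Indeed, (i) and (ii) follow from \eqref{eq:dist}, Chebyshev's inequality and part 3 of Theorem~\ref{thm:known}. Condition (iii) follows from $O(\log n)$ applications of Theorem~\ref{thm:local}.

Fix a typical pair. By (i), the vectors of the basis dual to $h,X_1,\ldots,X_n$ have norm at most $n^2$. Expand $z\in H^n\setminus B$ as $z=a_0h+\sum_{i=1}^na_iX_i$. Then $\sum_{i=1}^n|a_i|\le n^4/4$ and $a_0=\ip{z}{v}/\ip{h}{v}$. By (ii),
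\begin{equation}\label{eq:a0}
n^{-\e}\dist(z,\Pi)\le|a_0|\le n^\e\dist(z,\Pi).
\end{equation}
By \eqref{eq:wB},
$$
\ip{w_B}{z}=a_0+\omega sL,\qquad L=\sum_{i=1}^na_i\sigma_i\xi_{X_i},\qquad|sL|\le n^4 .
$$
The signs $\sigma_i$ do not depend on the widths. The point $z$ can block $B$ only if
\begin{equation}\label{eq:block}
|a_0+\omega sL|\le4\omega .
\end{equation}

\subsubsection*{Step 2. A typical set is usually free}
We bound the probability of \eqref{eq:block}, over the widths, in three ranges of $\dist(z,\Pi)$.

\emph{Far points: $\dist(z,\Pi)>n^6/N$.} Here \eqref{eq:a0} gives $|\ip{w_B}{z}|\ge n\omega$, so $z$ never blocks $B$.

\emph{Intermediate points: $1/N<\dist(z,\Pi)\le n^6/N$.} We claim that \eqref{eq:block} has probability at most $32\omega/|a_0|$. This is trivial unless $|a_0|\ge8\omega$. In that case \eqref{eq:block} forces $\omega|L|\ge|a_0|/4$. Given $L$, it confines $s$ to an interval of length $8/|L|\le32\omega/|a_0|$, which proves the claim. By (iii) and \eqref{eq:a0}, the points with $\lambda/2<N\dist(z,\Pi)\le\lambda$ contribute at most
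$$
n^\e\lambda\cdot\frac{64\,\omega Nn^\e}{\lambda}=64n^{-\e}.
$$
Summing over the powers of two gives $Cn^{-\e}\log n$.

\emph{Near points: $\dist(z,\Pi)\le1/N$.} There are at most $n^\e$ of them, by (iii). For each one, $\|a_0h\|\le1/n$, so (iv) gives $\|(a_1,\ldots,a_n)\|>n^{1/4}$. Ball's cube slicing theorem \cite{Ball} states that hyperplane sections of a unit cube have volume at most $\sqrt2$. So $L$ has density at most $\sqrt2\,n^{-1/4}$. Given $s$, condition \eqref{eq:block} confines $L$ to an interval of length at most $8$. The near points therefore contribute at most $Cn^{\e-1/4}$.

Altogether, with probability at least $1-n^{-c}$, the pair $(h,B)$ is typical and $B$ is free.

\subsubsection*{Step 3. Counting}
Fix $h$ and the widths so that the last statement remains true conditionally on them. Then at least $(1-n^{-c})N^n/n!$ sets $B$ are free and form a typical pair with $h$. By Lemma~\ref{lem:free}, they give at least
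\begin{equation}\label{eq:count}
(1-n^{-c})\,\frac{2N^n}{n!}
\end{equation}
distinct functions $\pm f_B$. Comparison with \eqref{eq:cover} shows that these are all but a fraction $2n^{-c}$ of $T(H^n)$.

\subsubsection*{Step 4. Margins and integer weights}
For such a set $B$, condition (i) and \eqref{eq:wB} give $\|w_B-v/\ip{h}{v}\|\le4\omega n^3$. By (ii),
$$
\|w_B\|\le2n^\e,\qquad\|w_B\|_\infty\le2n^{2\e-1/2}.
$$
Since $|\ip{w_B}{x}|\ge\omega$ on all of $H^n$, we obtain $\gamma(\pm f_B)\ge\frac12n^{-4\e}2^{-n}$.

Let $\Gamma=n^{1/2+\e}/\omega$. Round the coordinates of $\Gamma w_B$ to neighboring integers, independently and without bias. At a far point $x$ we have $|\ip{\Gamma w_B}{x}|\ge n^{3/2}>d$, so rounding preserves the sign. By (iii), there are at most $n^7$ other points, including those of $B$. Each of them satisfies $|\ip{\Gamma w_B}{x}|\ge n^{1/2+\e}$. By Hoeffding's inequality, its sign is preserved except with probability $2\exp(-2n^{1+2\e}/d)$. Hence some rounding represents $f_B$, and
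$$
W(\pm f_B)\le\Gamma\|w_B\|_\infty+1\le2n^{6\e}2^n+1\le n^{7\e}2^n .
$$

\subsubsection*{Step 5. The lower bound}
At most $(N/n)^{n+1}$ integer vectors satisfy $\|w\|_\infty\le N/(3n)$. By \eqref{eq:count}, $|T(H^n)|\ge N^n/n!$. So the fraction of functions with $W(f)\le N/(3n)$ is at most $2^nn!/n^{n+1}\le C(2/e)^n$. This completes the proof. \qed

\section{Capacity at finite precision}\label{s:capacity}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
For a single neuron, the upper bound follows by counting weight vectors when $b\le n$, and from \eqref{eq:cover} when $b>n$. By monotonicity in $b$, the lower bound will follow if we show that
\begin{equation}\label{eq:Cb}
C_{b+1}(H^{n+1})\ge nb-O(n\log n)\qquad\text{for }\log_2(2d)\le b\le n .
\end{equation}
For smaller $b$ there is nothing to prove.

Given linearly independent $X_1,\ldots,X_n\in H^n$, let $w$ be an integer vector nearest to $2^bv$, and put
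$$
\Sigma=\{x\in H^n:|\ip{w}{x}|\le d\}.
$$
This set contains all the $X_i$, and its points lie within $2d2^{-b}$ of $\Pi$. By Theorem~\ref{thm:local}, at least $N^n/2$ of the tuples give a set with $|\Sigma|\le Cd2^{n-b}$. Each set $\Sigma$ arises from at most $|\Sigma|^n$ tuples. So at least $\frac12(2^b/Cd)^n$ different sets occur.

Now consider the threshold function $\sign(2\ip{w}{x}+(2d+1)y)$, where $y\in\{-1,1\}$ is an additional input. Its weights are bounded by $2^{b+1}$. It determines $\Sigma$ as the set of those $x$ at which its value depends on $y$. This proves \eqref{eq:Cb}.

For networks, the output unit sees at most $2^n$ distinct inputs. Counting its weight vectors, or the threshold functions on those inputs, gives
$$
C_b(n,m,1)\le m\,C_b(H^n)+O(m\min(b,n)).
$$
For the lower bound we use the multiplexing construction of \cite{BV}. Put $l=\lceil\log_2m\rceil$ and $b'=b-\lceil3\log_2n\rceil$, and choose distinct addresses $p_1,\ldots,p_m\in\{-1,1\}^l$. Let $f_1,\ldots,f_m\in T(H^{n-l})$ be represented by integer vectors $w_i$ with $\|w_i\|_\infty\le2^{b'}$. For $x\in H^{n-l}$ and $y\in\{-1,1\}^l$, define the hidden units
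$$
h_i(x,y)=\sign\Big(\ip{w_i}{x}+d2^{b'}\big(\ip{p_i}{y}-l\big)\Big)
$$
and the output $\sign(\sum_ih_i+m-1)$. All the weights and biases are bounded by $2^b$. At $y=p_i$ the output equals $f_i(x)$. Hence $C_b(n,m,1)\ge m\,C_{b'}(H^{n-l})$, and the first part of the corollary completes the proof.
\end{proof}

\section{Open questions}\label{s:open}

\subsection{The exact order}
The two bounds on $W(f)$ in Theorem~\ref{thm:main} differ by a factor $n^{1+\e}$. Which power of $n$ is correct? For the margin, the analogy with Poisson line tessellations \cite{Miles} suggests an exact limit law. We conjecture that for a uniformly random threshold function $f$,
$$
\P\{2^n\gamma(f)>t\}\to e^{-t\sqrt{2/\pi}},\qquad t\ge0 .
$$

\subsection{Polynomial threshold functions}
Do $(1+o(1))n$ bits per coefficient suffice for almost all polynomial threshold functions of a fixed degree? Proposition~\ref{prop:scale} and Lemma~\ref{lem:free} make no use of the structure of the cube. What is missing is an analogue of \eqref{eq:dist} and Proposition~\ref{prop:separation} for vectors of monomials.

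\subsection{Deep networks}
Corollary~\ref{cor:capacity} and the capacity formula of \cite{BV} suggest that a network with layer sizes $n_1,\ldots,n_L$ and $b$-bit weights has capacity of order
$$
\sum_{j=1}^{L-1}\min(b,n_1,\ldots,n_j)\,n_jn_{j+1}
$$
when its layers do not expand too quickly. A harder problem is to find the precision needed by almost all functions of a network. We do not know the answer even for one hidden layer.

\section{Conclusion}

The capacity of a threshold neuron is defined by counting functions, with no reference to how the weights are stored. We have shown that it nevertheless predicts the precision these weights require, to within $O(\log n)$ bits per synapse and for almost every function. Functions that need order $n\log n$ bits per weight form a vanishing fraction of all threshold functions. The geometric reason is that a random hyperplane spanned by the cube is close to only a few other vertices, down to the scale $2^{-n}$.

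\end{document}
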